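\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Erasure channels above capacity: sharp fidelity at high rates, and R\'enyi superadditivity when more than half is erased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best fidelity with which $n$ uses of a $d$-dimensional quantum erasure channel can generate a maximally entangled state of dimension $K=e^{nR}$ when $R$ exceeds the capacity. We prove that above an explicit critical rate this fidelity is $(1-o(1))\lambda^n/K$, where $\lambda$ is the largest eigenvalue of a $2\times2$ matrix. The same number governs exact erasure simulation: the largest product of dimension and recovery probability is $\lambda^n$ up to a polynomial factor, and stabilizer codes fall short of it exponentially. At high rates the exponent of the fidelity is therefore single-letter. We show that this fails at low rates. For every $d\ge2$ and every erasure probability in $(\frac12,1)$, the sandwiched R\'enyi coherent information is strictly superadditive on three uses at all orders $\alpha>1$ close enough to $1$. For these channels, at all sufficiently small positive rates, the optimal fidelity decays with a strictly smaller exponent than the single-letter formula gives. The exponent between the capacity and the critical rate is not determined here.
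\end{abstract}

\section{Introduction}

The quantum erasure channel $\mathcal{E}_q$ delivers a qudit intact with probability $p=1-q$ and otherwise outputs a flag. It is the standard example of a quantum channel whose capacity needs no regularization. Its coherent information is additive, and its quantum capacity is $\max(0,p-q)\log d$ \cite{BDS}.

Alhejji's thesis \cite{Alhejji} asks what such a channel can do beyond its capacity, especially when $q>\frac12$ and the capacity is zero. How quickly must the fidelity tend to zero, and can coding across many uses slow the decay? The thesis approaches this through Hastings' conjecture \cite{Hastings} that $\mathcal{E}_q$ cannot simulate a better erasure channel when $q\ge\frac12$. That conjecture is now a theorem \cite{ABLSK,AS}, and the fidelity is known to decay exponentially above capacity \cite{KBKBW}. The rate of decay is called the strong converse exponent. The natural candidate for it is a single-letter formula built from the R\'enyi coherent information.

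We show that this candidate is correct at high rates and, for $q>\frac12$, incorrect at low rates. At high rates we find the optimal fidelity itself, including its prefactor (Thm.~\ref{thm:high}). The optimal inputs are aligned in the sense of the spin alignment problem of \cite{Alhejji}: the decoder relies on all erased qudits being in one fixed state. At low rates, inputs that are entangled within blocks of three qudits beat the single-letter formula (Thm.~\ref{thm:super}). Thus the R\'enyi coherent information is not additive, even for the erasure channel.

The paper is organized as follows. Sec.~\ref{sec:history} reviews earlier work. Sec.~\ref{sec:prelim} fixes notation and states the results. Sec.~\ref{sec:high} treats high rates, and Sec.~\ref{sec:exact} treats exact simulation. Sec.~\ref{sec:super} proves superadditivity in three steps. Sec.~\ref{sec:end} lists what remains open.

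\section{Motivation and history}\label{sec:history}

For classical channels the strong converse exponent is single-letter. The converse is due to Arimoto \cite{Arimoto} and the matching codes to Dueck and K\"orner \cite{DK}. Sharma and Warsi \cite{SW} carried Arimoto's method to quantum communication and treated the erasure channel with maximally entangled inputs. Wilde and Winter \cite{WW} used it to prove exponential decay for almost all codes. To cover all codes in this way, one needs to control a R\'enyi coherent information on many uses of the channel. Additivity would give the required control. Thm.~\ref{thm:super} shows that additivity is false for the sandwiched version.

The exponential strong converse for all erasure codes was proved by Kondra et al.\ \cite{KBKBW}, and Cheng and Tomamichel \cite{CT} extended it to general channels. Wilde \cite{Wilde} found the second-order rate for $q<\frac12$. Castro-Landolt, Ahmed and Smith \cite{CAS} found the optimal fidelity for $q\ge\frac12$ when $K$ is fixed and $n\to\infty$. To our knowledge, none of these works gives the exponent at high rates or decides whether it is single-letter.

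Several of our tools have precedents. Overlaps between decoders are central to \cite{ABLSK}. Our Lem.~\ref{lem:overlap} is an elementary estimate of that kind and a relative of the overlap lemma of \cite{Alhejji}. The point here is that the resulting bound is attained. When exactly one qudit arrives, our eigenvalue formula is of the type found for asymmetric cloning by Kay, Kaszlikowski and Ramanathan \cite{KKR}. Gaussian random codes are used in \cite{HSW}, and our change of measure follows \cite{DK}. Nearly pure inputs are a known source of nonadditivity \cite{Siddhu}. The closest precedent for our superadditive input is due to Filippov \cite{Filippov}. He used coherence between permuted strings to obtain superadditive coherent information when the erasure probability depends on the input. In our setting the erasure probability is constant, and the dependence enters through the change of measure.

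\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. Fix $d\ge2$, and let $\cH=\mathbb{C}^d$ have basis $\ket0,\dots,\ket{d-1}$. We write $[n]=\{1,\dots,n\}$, and $\cH^S$ for the space of the qudits in $S\subseteq[n]$. An \emph{erasure model} is a probability measure $\mu$ on the set $S$ of qudits that arrive. The channel $\mathcal{E}_q^{\otimes n}$ corresponds to $\mu_S=p^{|S|}q^{n-|S|}$. We take $0<q<1$ throughout.

A \emph{protocol of size $K$} consists of a state $\psi$ on $\mathbb{C}^K\otimes\cH^{[n]}$, whose first factor $L$ stays with the sender, and a decoding channel $\mathcal{D}_S$ from $\cH^S$ to $\mathbb{C}^K$ for each $S$. With $\ket\Phi=K^{-1/2}\sum_j\ket j\ket j$, its fidelity is
\[
\sum_S\mu_S\bra\Phi(\mathrm{id}\otimes\mathcal{D}_S)(\psi_{LS})\ket\Phi .
\]
Let $F_\mu(K)$ be the supremum over protocols, and write $F_n(K)$ in the case of $\mathcal{E}_q^{\otimes n}$. By linearity, $\psi$ may be taken pure, and forward classical communication does not help. The \emph{strong converse exponent} is
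\[
E(R)=\limsup_{n\to\infty}-\frac1n\log F_n(\lceil e^{nR}\rceil).
\]

We parametrize R\'enyi orders by $\alpha=1/(1-s)$ with $s\in(0,1)$. The sandwiched R\'enyi coherent information \cite{MDSFT,WWY} of a channel $\mathcal{N}$ with output $B$ is
\[
I_\alpha(\mathcal{N})=\max_{\psi}\inf_{\sigma_B}\frac1s\log\big\|\sigma_B^{-s/2}(\mathrm{id}\otimes\mathcal{N})(\psi)\,\sigma_B^{-s/2}\big\|_\alpha ,
\]
where $\psi$ is a pure state of the input and a reference, and $\sigma_B$ is a faithful state. Put $Z_n(s)=\exp(sI_\alpha(\mathcal{E}_q^{\otimes n}))$. Then
\begin{equation}\label{eq:Z}
Z_n(s)=\max_\rho\sum_S\mu_S\inf_{\sigma}\max_{\tau}\tr\big[\rho\,(\sigma^{-s}\otimes\tau^{s})\big],
\end{equation}
where $\rho$, $\sigma$ and $\tau$ are states on $\cH^{[n]}$, $\cH^S$ and $\cH^{S^c}$. To see this, take $\sigma_B$ block diagonal in $S$, as data processing allows, and optimize the weights of the blocks by H\"older's inequality. Within a block, the two marginals of the vector $\sigma^{-s/2}\ket\psi$ on $LS$ and on $S^c$ have the same nonzero spectrum. The maximum over $\tau$ is the dual expression for the $\alpha$-norm of the second marginal. For $n=1$, Eq.~\ref{eq:Z} becomes
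\begin{equation}\label{eq:Z1}
Z_1(s)=\max_\rho\;p\big(\tr\rho^{1/(1+s)}\big)^{1+s}+q\big(\tr\rho^{1/(1-s)}\big)^{1-s}.
\end{equation}
Data processing gives the Arimoto-type bound $F_n(K)\le K^{-s}Z_n(s)$. If $Z_n(s)$ were equal to $Z_1(s)^n$, then $E(R)$ would be at least the \emph{single-letter formula}
\[
E_1(R)=\sup_{0<s<1}\big(sR-\log Z_1(s)\big).
\]

We now state the results. Let $C_S$ be the set of strings in $\{0,\dots,d-1\}^n$ that vanish outside $S$. Define
\[
\Omega(\mu)=\Big(\sqrt{\mu_S\mu_T}\;d^{|S\cap T|}\Big)_{S,T\subseteq[n]},\qquad \Lambda(\mu)=\lambda_{\max}(\Omega(\mu)).
\]

\begin{thm}\label{thm:oneshot}
For every erasure model $\mu$ and every $K$, we have $F_\mu(K)\le\Lambda(\mu)/K$. Equality holds if some map $h:\{0,\dots,d-1\}^n\to[K]$ is injective on $C_S$ for each $S$ with $\mu_S>0$.
\end{thm}

For independent erasures, $\Omega(\mu)$ is the $n$th tensor power of
$\left(\begin{smallmatrix}q&\sqrt{pq}\\ \sqrt{pq}&pd\end{smallmatrix}\right)$. The largest eigenvalue of this matrix is
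\[
\lambda=\tfrac12\Big(q+pd+\sqrt{(q-pd)^2+4pq}\Big),
\]
with unit eigenvector $(\sqrt{1-\theta},\sqrt\theta)$, where $\theta=(\lambda-q)/(2\lambda-q-pd)$. Let $\xi$ be the probability measure on $\{0,\dots,d-1\}$ with $\xi(j)=p/\lambda$ for $j\neq0$. The \emph{critical rate} is $R_c=\theta H(\xi)$, where $H$ denotes entropy.

\begin{thm}\label{thm:high}
For each $R>R_c$ there is $\eta>0$ such that, with $K=\lceil e^{nR}\rceil$ and $n$ large,
\[
(1-e^{-\eta n})\frac{\lambda^n}{K}\le F_n(K)\le\frac{\lambda^n}{K}.
\]
In particular, $E(R)=R-\log\lambda$.
\end{thm}

In this range $E(R)=E_1(R)$; see Remark~\ref{rem:agree}. For qubits with $q=\frac12$, one finds $\lambda=\varphi^2/2$ and $R_c=\log\varphi$, where $\varphi$ is the golden ratio. For fixed $d$ and $p\to0$, one finds $R_c\sim(d-1)p^2\log(1/p)$. So for very noisy channels the theorem covers all but a small interval of rates.

Following \cite{Alhejji}, an \emph{exact $(K,\gamma)$ simulation} is an encoding and a decoding that turn $\mathcal{E}_q^{\otimes n}$ into an erasure channel on $\mathbb{C}^K$ with erasure probability $1-\gamma$. A subspace code is \emph{deterministic} if its optimal probability of perfect recovery from each $S$ is $0$ or $1$. Stabilizer codes are deterministic \cite[Ch.~5]{Alhejji}.

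\begin{thm}\label{thm:exact}
Every exact $(K,\gamma)$ simulation satisfies $K\gamma\le\lambda^n$. For all large $n$ there is one with $K\gamma\ge c_d\,\lambda^n/n^4$, where $c_d>0$ depends only on $d$. If the code is deterministic, then $K\gamma\le\lambda_0^n$, where $\lambda_0=\max(1,pd+q/d)<\lambda$.
\end{thm}

\begin{thm}\label{thm:super}
Let $d\ge2$ and $q\in(\frac12,1)$, and put $g=(4/3)^{pq/2}>1$. Then $I_\alpha(\mathcal{E}_q)>0$ for $\alpha>1$ close to $1$, and
\begin{equation}\label{eq:super}
\liminf_{\alpha\downarrow1}\frac{I_\alpha(\mathcal{E}_q^{\otimes3})}{3\,I_\alpha(\mathcal{E}_q)}\ge g .
\end{equation}
Moreover, $E(R)<E_1(R)$ for all sufficiently small $R>0$. More precisely, as $R\downarrow0$,
\begin{equation}\label{eq:gap}
E_1(R)-E(R)\ge\Big(1-\frac1g-o(1)\Big)\frac{R\log(q/p)}{\log^2(1/R)} .
\end{equation}
\end{thm}

\section{The optimal fidelity at high rates}\label{sec:high}

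\subsection{Overlaps of decoders}

Fix a protocol. Write a Stinespring isometry of $\mathcal{D}_S$ as $\sum_{j\in[K]}\ket j\otimes W_{S,j}$. Here $W_{S,j}$ maps $\cH^S$ to an auxiliary space $\cK_S$, and $\sum_jW_{S,j}^*W_{S,j}=\one$. Define
\[
Y_S=\sum_j\bra j_L\otimes W_{S,j}\otimes\one_{S^c}.
\]
The operator $Y_S/\sqrt K$ applies the isometry and then projects onto $\Phi$. It is therefore a contraction, and the fidelity of the protocol is $K^{-1}\sum_S\mu_S\|Y_S\psi\|^2$.

\begin{lem}\label{lem:overlap}
For all $S,T\subseteq[n]$, we have $\|Y_SY_T^*\|\le d^{|S\cap T|}$.
\end{lem}
\begin{proof}
For a string $x$ on $S\cap T$, let $A_{j,x}=W_{S,j}(\ket x\otimes\one_{S\setminus T})$ and $B_{j,x}=W_{T,j}(\ket x\otimes\one_{T\setminus S})$. Inserting a resolution of the identity on $S\cap T$ gives
\[
Y_SY_T^*=\sum_x\Big(\sum_jA_{j,x}\otimes B_{j,x}^*\Big)\otimes\one_{(S\cup T)^c}.
\]
For each $x$, both $\sum_jA_{j,x}^*A_{j,x}$ and $\sum_jB_{j,x}^*B_{j,x}$ are identities. The inner sum equals $\sum_j(\one\otimes B_{j,x})^*(A_{j,x}\otimes\one)$, which is the adjoint of an isometry times an isometry. So each of the $d^{|S\cap T|}$ terms has norm at most $1$.
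\end{proof}

The operator $\sum_S\mu_SY_S^*Y_S$ has the same norm as the block matrix $(\sqrt{\mu_S\mu_T}\,Y_SY_T^*)_{S,T}$. The norm of a block matrix is at most the norm of the matrix of the norms of its blocks. By Lem.~\ref{lem:overlap}, this is at most $\Lambda(\mu)$. Hence $F_\mu(K)\le\Lambda(\mu)/K$.

\subsection{Aligned codes}

Write $\Lambda=\Lambda(\mu)$, and let $v$ be a non-negative unit eigenvector of $\Omega(\mu)$ for $\Lambda$. It is positive exactly on the support of $\mu$. Define
\[
f(x)=\Lambda^{-1/2}\sum_{S:\,x\in C_S}\sqrt{\mu_S}\,v_S .
\]
Since $|C_S\cap C_T|=d^{|S\cap T|}$, we have
\begin{equation}\label{eq:f}
\sum_xf(x)^2=1,\qquad \sqrt{\mu_S}\sum_{x\in C_S}f(x)=\sqrt\Lambda\,v_S .
\end{equation}
For $\mu_S>0$, let $\xi_S$ be the probability measure on $C_S$ proportional to $f$. Let the random pair $(S,x)$ have law $v_S^2\,\xi_S(x)$.

\begin{prop}\label{prop:aligned}
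Let $h$ map strings to $[K]$. For each $S$ with $\mu_S>0$, let $U_S\subseteq C_S$ be a set on which $h$ is injective. Then $K F_\mu(K)\ge\Lambda\Pr(x\in U_S)^2$.
\end{prop}
\begin{proof}
Use the input $\ket\psi=\sum_xf(x)\ket{h(x)}_L\ket x$, and identify $C_S$ with the basis of $\cH^S$. The decoder applies the isometry
\[
\ket x\mapsto\ket{h(x)}\otimes\ket\star\quad(x\in U_S),\qquad \ket x\mapsto\ket{h(x)}\otimes\ket x\quad(x\in C_S\setminus U_S),
\]
where $\ket\star$ is a unit vector orthogonal to all the $\ket x$. The component of $Y_S\psi$ along $\ket\star\otimes\ket{0\cdots0}_{S^c}$ is $\sum_{x\in U_S}f(x)$. By Eq.~\ref{eq:f} and convexity,
\[
KF_\mu(K)\ge\sum_S\mu_S\Big(\sum_{x\in U_S}f(x)\Big)^2=\Lambda\sum_Sv_S^2\,\xi_S(U_S)^2\ge\Lambda\Pr(x\in U_S)^2 .\qedhere
\]
\end{proof}

Taking $U_S=C_S$ completes the proof of Thm.~\ref{thm:oneshot}.

\begin{example}
Suppose that a uniformly random set of $k\ge1$ qudits arrives, that $d\ge n$ is a prime power, and that $K\ge d^k$. A $k\times n$ Vandermonde matrix over $\mathbb{F}_d$ is injective on each $C_S$ with $|S|=k$. The nonzero rows of $\Omega(\mu)$ have equal sums, so
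\[
F_\mu(K)=\frac1K\binom nk^{-1}\sum_j\binom kj\binom{n-k}{k-j}d^j .
\]
\end{example}

\begin{proof}[Proof of Thm.~\ref{thm:high}]
Here $\Lambda=\lambda^n$, which gives the upper bound. The vector $v$ and the function $f$ are products over the qudits. For one qudit, $f(j)=\sqrt{p\theta/\lambda}$ when $j\ne0$, and $\sum_jf(j)=\sqrt{\lambda\theta/p}$. So in the pair $(S,x)$ each qudit independently belongs to $S$ with probability $\theta$, and in that case its symbol has law $\xi$. It follows that $-\log\xi_S(x)$ is a sum of $n$ independent bounded variables, each with mean $R_c$.

Let $M=e^{n(R+R_c)/2}$ and $A_S=\{x\in C_S:\xi_S(x)\ge1/M\}$, so that $|A_S|\le M$. By Hoeffding's inequality, $\Pr(x\notin A_S)$ is exponentially small in $n$. Choose the values of $h$ independently and uniformly. Let $U_S$ consist of the elements of $A_S$ whose value is shared by no other element of $A_S$. On average over $h$,
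\[
\Pr(x\notin U_S)\le\Pr(x\notin A_S)+M/K ,
\]
which is exponentially small. Fix an $h$ for which this bound holds and apply Prop.~\ref{prop:aligned}.
\end{proof}

\section{Exact erasure simulation}\label{sec:exact}

In this section we prove Thm.~\ref{thm:exact}. Sending half of $\Phi$ through an exact $(K,\gamma)$ simulation gives fidelity at least $\gamma$. Thm.~\ref{thm:oneshot} then yields $K\gamma\le\lambda^n$.

The $2\times2$ matrix defining $\lambda$ is the Gram matrix of the vectors $\sqrt q\,(1,0,\dots,0)$ and $\sqrt p\,(1,\dots,1)$ in $\mathbb{R}^d$. Hence
\begin{equation}\label{eq:rayleigh}
\lambda=\max_{a\in\mathbb{R}^d,\ \|a\|=1}\;p\Big(\sum_ja_j\Big)^2+q\,a_0^2 .
\end{equation}
The vector $(1,0,\dots,0)$ gives the value $1$, and the uniform vector gives $pd+q/d$. Neither is an eigenvector of this quadratic form, so $1\le\lambda_0<\lambda$.

\subsection{Constant-weight codes}

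The weight of a string is its number of nonzero symbols. Let $N_{k,w}=\binom kw(d-1)^w$. The product function $f$ has a common value $f_w$ on strings of weight $w$, and $f_w^2\le1/N_{n,w}$. By Eq.~\ref{eq:f} and the Cauchy--Schwarz inequality,
\[
\lambda^n=\sum_S\mu_S\Big(\sum_wN_{|S|,w}f_w\Big)^2\le(n+1)\sum_{k,w}\mu(|S|=k)\frac{N_{k,w}^2}{N_{n,w}} .
\]
We may therefore fix $k$ and $w$ with
\begin{equation}\label{eq:kw}
\mu(|S|=k)\frac{N_{k,w}^2}{N_{n,w}}\ge\frac{\lambda^n}{(n+1)^3}.
\end{equation}
In particular, $N_{k,w}$ is exponentially large. Put $K=\lfloor N_{k,w}/(8n\log4d)\rfloor$, and assign independent uniform labels in $[K]$ to the strings of weight $w$. Let $n_j$ count the strings with label $j$, and let $n_{j,S}$ count those among them that lie in $C_S$. By the Chernoff bound, each of the conditions
\[
n_j\le2N_{n,w}/K,\qquad n_{j,S}\ge N_{k,w}/(2K)\quad(|S|=k)
\]
fails with probability at most $(4d)^{-n}$. There are at most $2(2d)^n$ conditions, so some labeling satisfies all of them.

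Encode $\ket j$ as the uniform superposition of the strings with label $j$. For $|S|=k$, let $\ket{u_{j,S}}\in\cH^S$ be the normalized uniform superposition of those that lie in $C_S$. Put $\gamma_0=N_{k,w}/(4N_{n,w})$. The operator
\[
\sum_j\sqrt{\gamma_0\,n_j/n_{j,S}}\;\ket j\bra{u_{j,S}}
\]
is a contraction. A string of weight $w$ that has weight $w$ on $S$ vanishes outside $S$. Hence this operator maps the $j$th codeword to $\sqrt{\gamma_0}\,\ket j\otimes\ket{0\cdots0}_{S^c}$. The decoder uses it as a Kraus operator and outputs the flag in all other cases. This is an exact simulation with $\gamma=\gamma_0\,\mu(|S|=k)$. Eq.~\ref{eq:kw} gives $K\gamma\ge c_d\lambda^n/n^4$.

\subsection{Deterministic codes}

Assume $K\ge2$, since $K=1$ is trivial. Let $\psi$ be the encoded maximally entangled state, and let $\mathcal{F}$ be the family of sets from which recovery is certain. Then $\gamma\le\mu(\mathcal{F})$. For $S\in\mathcal{F}$, the perfect decoder satisfies $Y_S^*Y_S\psi=K\psi$. For $S,T\in\mathcal{F}$, we get $Y_S^*(Y_SY_T^*)Y_T\psi=K^2\psi$, so $\|Y_SY_T^*\|\ge K$. By Lem.~\ref{lem:overlap}, any two members of $\mathcal{F}$ share at least $t=\lceil\log_dK\rceil$ elements.

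We use Frankl's random walk lemma \cite{Frankl}. It says that shifting turns such a family into one with the same number of sets of each size, in which every member $S$ satisfies $X_j:=2|S\cap[j]|-j\ge t$ for some $j\le n$. Under $\mu$, the process $d^{X_j}\lambda_0^{-j}$ is a non-negative supermartingale starting at $1$. The maximal inequality gives $\mu(\mathcal{F})\le\lambda_0^nd^{-t}\le\lambda_0^n/K$. This completes the proof of Thm.~\ref{thm:exact}.

\section{Proof of superadditivity}\label{sec:super}

We first turn a class of block inputs into codes by a change of measure. We then evaluate the result on inputs that carry at most one excitation. Finally, we bound the single-letter formula.

\subsection{Coding}

\begin{lem}\label{lem:gauss}
Let $\rho$ be a state on $\cH^{[n]}$ and $\mathcal{F}$ a family of sets. For $S\in\mathcal{F}$, let $P_S$ and $Q_S$ be nonzero projectors on $\cH^S$ and $\cH^{S^c}$. Suppose that the two marginals of $(P_S\otimes Q_S)\rho(P_S\otimes Q_S)$ are $w_SP_S/\rk P_S$ and $w_SQ_S/\rk Q_S$. Then
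\[
F_\mu(K)\ge\sum_{S\in\mathcal{F}}\frac{\mu_Sw_S}{1+K\rk Q_S/\rk P_S}.
\]
\end{lem}
\begin{proof}
Let $\ket\psi=K^{-1/2}\sum_j\ket j_L\ket{\phi_j}$, where the $\phi_j$ are independent, circularly symmetric complex Gaussian vectors with covariance $\rho$. Then $\E\|\psi\|^2=1$. Fix $S\in\mathcal{F}$ with $w_S>0$, and write $b=\rk P_S$ and $e=\rk Q_S$. Take the Schmidt decomposition
\[
(\one\otimes P_S\otimes Q_S)\ket\psi=\sum_im_i\ket{u_i}_S\ket{v_i}_{LS^c},\qquad m_i>0 .
\]
Let $\Theta$ be maximally entangled between the range of $Q_S$ and an auxiliary space $\mathbb{C}^e$ of the decoder. Completing the $v_i$ to a basis, we can write $\Phi\otimes\Theta=(Ke)^{-1/2}\sum_iv_i\otimes v_i'$ with orthonormal $v_i'\in\mathbb{C}^K\otimes\mathbb{C}^e$. Let the decoding isometry send $u_i$ to $v_i'$, and send the orthogonal complement of the $u_i$ into additional auxiliary dimensions. The overlap of the result with $\Phi\otimes\Theta$ is $(Ke)^{-1/2}\sum_im_i$.

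We have $\E\sum_im_i^2=w_S$. The sum $\sum_im_i^4$ is the purity of the unnormalized marginal on $S$, so Wick's formula gives
\[
\E\sum_im_i^4=w_S^2\Big(\frac1b+\frac1{Ke}\Big).
\]
H\"older's inequality yields $(\E\sum_im_i)^2\ge(\E\sum_im_i^2)^3/\E\sum_im_i^4$. The expected squared overlap is therefore at least $w_S/(1+Ke/b)$. For each realization, the $\mu$-weighted sum of squared overlaps is at most $F_\mu(K)\|\psi\|^2$. Taking expectations proves the claim.
\end{proof}

\begin{definition}
A state $\rho$ on $m$ qudits is \emph{split} if for each $T\subseteq[m]$ there are orthonormal bases $\{\ket a\}$ of $\cH^T$ and $\{\ket b\}$ of $\cH^{T^c}$ with the following property. Each partial matrix element $\bra b\rho\ket b$ is diagonal in the first basis, and each $\bra a\rho\ket a$ is diagonal in the second. We then put
\[
\pi(T,a,b)=p^{|T|}q^{m-|T|}\bra{a,b}\rho\ket{a,b}.
\]
For a probability measure $\nu$ supported within the support of $\pi$, we put $I(\nu)=H_\nu(a|T)-H_\nu(b|T)$ and write $D(\nu\|\pi)$ for the relative entropy.
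\end{definition}

\begin{prop}\label{prop:tilt}
For every split state on $m$ qudits, every such $\nu$, every $s\in(0,1)$ and every $R>0$,
\begin{align}
\log Z_m(s)&\ge sI(\nu)-D(\nu\|\pi),\label{eq:varZ}\\
mE(R)&\le D(\nu\|\pi)+\max\big(0,\,mR-I(\nu)\big).\label{eq:varE}
\end{align}
\end{prop}
\begin{proof}
In Eq.~\ref{eq:Z}, choose $\tau=\sum_b\nu(b|T)\ket b\bra b$, with an arbitrary diagonal choice when $\nu(T)=0$. Then $\tr_{T^c}[\rho(\one\otimes\tau^s)]$ is diagonal in the basis $\{\ket a\}$. For any faithful states $\sigma_T$, put $\bar\sigma(a|T)=\bra a\sigma_T\ket a$. Convexity gives $\bra a\sigma_T^{-s}\ket a\ge\bar\sigma(a|T)^{-s}$. By Jensen's inequality and Gibbs' inequality,
\[
\log\sum_{T,a,b}\pi(T,a,b)\frac{\nu(b|T)^s}{\bar\sigma(a|T)^s}\ge s\,\E_\nu\log\frac{\nu(b|T)}{\bar\sigma(a|T)}-D(\nu\|\pi)\ge sI(\nu)-D(\nu\|\pi).
\]
This proves Eq.~\ref{eq:varZ}.

For Eq.~\ref{eq:varE}, use $N=\lfloor n/m\rfloor$ blocks with the state $\rho^{\otimes N}$, and ignore the remaining qudits. Choose types $\nu_N\to\nu$ with denominator $N$, supported within the support of $\nu$. Let $\mathcal{F}$ consist of the patterns $S=(T_1,\dots,T_N)$ of type $\nu_N(T)$. Let $P_S$ project onto the basis strings $(a_1,\dots,a_N)$ whose joint type with $S$ is $\nu_N(T,a)$. Define $Q_S$ from $\nu_N(T,b)$ in the same way.

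Since $\rho$ is split, both marginals in Lem.~\ref{lem:gauss} are diagonal. They are invariant under permutations of blocks that have the same $T$. These permutations act transitively on the selected strings, so the marginals are proportional to $P_S$ and $Q_S$. The standard estimates for types give
\[
\frac{\rk P_S}{\rk Q_S}=e^{NI(\nu)+o(N)},\qquad \sum_{S\in\mathcal{F}}\mu_Sw_S\ge e^{-ND(\nu\|\pi)-o(N)} .
\]
The second holds because the left side is at least the $\pi^{\otimes N}$-probability of the type $\nu_N$. Now apply Lem.~\ref{lem:gauss}.
\end{proof}

\begin{remark}\label{rem:agree}
Take $m=1$ and $\rho=\sum_jf(j)^2\ket j\bra j$, with the one-qudit function $f$ of Sec.~\ref{sec:high}. Let $\nu$ give mass $\theta\xi(j)$ to $T=\{1\}$, $a=j$, and mass $1-\theta$ to $T=\emptyset$, $b=0$. By Eq.~\ref{eq:f}, these outcomes have $\pi$-masses $\lambda\theta\xi(j)^2$ and $\lambda(1-\theta)$. So $I(\nu)=R_c$ and $D(\nu\|\pi)=R_c-\log\lambda$, and Eq.~\ref{eq:varZ} gives $E_1(R)\le R-\log\lambda$ for $R\ge R_c$. Equality holds because $Z_1(s)\to\lambda$ as $s\to1$, by Eqs.~\ref{eq:Z1} and \ref{eq:rayleigh}.
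\end{remark}

\subsection{Tilting}

From now on $q>\frac12$, and we put
\[
y=q/p>1,\qquad \delta=q-p,\qquad c=(d-1)\,\delta\,y^{-1/\delta}.
\]
Constants in $O(\cdot)$ may depend on $q$, $d$ and the matrix $G$ below.

The strings of weight $1$ on $m$ qudits span a space $\mathbb{C}^m\otimes\mathbb{C}^{d-1}$, whose factors record the position and the value of the nonzero symbol. Let $G$ be a positive semi-definite $m\times m$ matrix with unit diagonal, and define
\[
\omega=\frac Gm\otimes\frac{\one}{d-1},\qquad \rho=(1-\epsilon)\ket{0\cdots0}\bra{0\cdots0}+\epsilon\,\omega .
\]
Write $G[T]$ and $\omega[T]$ for the principal submatrices on the positions in $T$.

The state $\rho$ is split. On $T$, use the zero string, an eigenbasis of $\omega[T]$, and the strings of higher weight. Do the same on $T^c$. If $b$ is the zero string, then $\bra b\rho\ket b=(1-\epsilon)\ket0\bra0+\epsilon\,\omega[T]$. For every other $b$, it is a multiple of $\ket0\bra0$. The same holds with the roles exchanged. Given $T$, the measure $\pi$ thus has three kinds of outcomes:
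\begin{itemize}
\item $(0,0)$, with probability $1-\epsilon$;
\item $(a,0)$ with $a\ne0$, with probabilities $\epsilon$ times the eigenvalues of $\omega[T]$;
\item $(0,b)$ with $b\ne0$, with probabilities $\epsilon$ times the eigenvalues of $\omega[T^c]$.
\end{itemize}

Define $\nu$ by keeping the law of $T$, multiplying the probabilities of the second kind by $y$, and dividing those of the third kind by $y$. The outcome $(0,0)$ takes the remaining mass, which is positive for small $\epsilon$. Under $\pi$ the second and third kinds have total masses $\epsilon p$ and $\epsilon q$. Under $\nu$ these masses are exchanged. The total mass of $(0,0)$ is unchanged, so it contributes only $O(\epsilon^2)$ to the relative entropy. Therefore
\[
D(\nu\|\pi)=\epsilon\,\delta\log y+O(\epsilon^2).
\]
Write $H(X)=-\tr X\log X$ also for unnormalized $X$. Using $-(1-x)\log(1-x)=x+O(x^2)$, we find
\begin{align*}
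H_\nu(a|T)&=\epsilon\Big(q\log\frac e{\epsilon y}+y\,\E_TH(\omega[T])\Big)+O(\epsilon^2),\\
H_\nu(b|T)&=\epsilon\Big(p\log\frac{ey}\epsilon+\frac1y\,\E_TH(\omega[T^c])\Big)+O(\epsilon^2).
\end{align*}
Let $\Delta(u)$ be the expectation of $\tr G[T]\log G[T]$ when each position lies in $T$ independently with probability $u$. Then
\[
\E_TH(\omega[T])=p\log(m(d-1))-\frac{\Delta(p)}m,\qquad \E_TH(\omega[T^c])=q\log(m(d-1))-\frac{\Delta(q)}m .
\]
With $t=\delta\epsilon/m$, we obtain
\begin{equation}\label{eq:ID}
\frac{D(\nu\|\pi)}m=t\log y+O(t^2),\qquad \frac{I(\nu)}m=t\log\frac{e\,c\,g_G}t+O(t^2),
\end{equation}
where
\begin{equation}\label{eq:gain}
\log g_G=\frac{pq}{m\delta}\Big(\frac{\Delta(q)}{q^2}-\frac{\Delta(p)}{p^2}\Big).
\end{equation}
Choose $t=c\,g_G\,y^{-1/s}$ in Eq.~\ref{eq:varZ}. The terms $t\log y$ cancel, and as $s\downarrow0$ we get
\begin{equation}\label{eq:lower}
\frac1m\log Z_m(s)\ge(c\,g_G-o(1))\,s\,y^{-1/s}.
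\end{equation}

For $m=1$ we have $g_G=1$. For $m=2$ the function $\Delta(u)$ is a multiple of $u^2$, so again $g_G=1$. For $m=3$, let $G$ have all off-diagonal entries equal to $-\frac12$. Up to normalization, this is the projector onto the complement of the W state within the single-excitation positions. Its principal submatrices of sizes $1$, $2$ and $3$ have spectra $(1)$, $(\frac32,\frac12)$ and $(\frac32,\frac32,0)$. With $D_2=\frac32\log\frac32+\frac12\log\frac12$ and $D_3=3\log\frac32$,
\[
\frac{\Delta(u)}{u^2}=3D_2+(D_3-3D_2)u=3D_2+\frac32u\log\frac43 .
\]
Hence $g_G=(4/3)^{pq/2}=g$. Coherence between positions lowers the entropies of both the receiver and the environment. The effects of pairs of positions cancel, and the effect of the triple favors the receiver.

\subsection{Estimating}

It remains to show that a single use cannot do better than Eq.~\ref{eq:lower} with $g_G=1$.

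\begin{lem}\label{lem:single}
As $s\downarrow0$, we have $\log Z_1(s)=(c+o(1))\,s\,y^{-1/s}$.
\end{lem}
\begin{proof}
The lower bound is Eq.~\ref{eq:lower} with $m=1$. For the upper bound, let $r_0\ge\dots\ge r_{d-1}$ be the eigenvalues of a maximizer in Eq.~\ref{eq:Z1}. Put $\beta=1/(1+s)$ and $B=\sum_ir_i^\beta-1$, so that $0\le B\le d^s-1=O(s)$. We use $(1+B)^{1+s}\le1+(1+s)B+sB^2$ and the concavity of $x^{1-s}$. Since a pure state has value $1$,
\begin{equation}\label{eq:linear}
0\le Z_1(s)-1\le\sum_i\ell(r_i)+sB^2,
\end{equation}
where
\[
\ell(r)=p(1+s)(r^\beta-r)+q(1-s)(r^\alpha-r).
\]

We first show that the maximizer is nearly pure. Let $\zeta=y^{-3/(4s)}$, and call $r_i$ large if $r_i\ge\zeta$. For a large eigenvalue, $x_i=s\log(1/r_i)$ lies in $[0,\frac34\log y]$, and $\ell(r_i)=r_i\,\phi_s(x_i)$ with
\[
\phi_s(x)=p(1+s)\big(e^{x/(1+s)}-1\big)+q(1-s)\big(e^{-x/(1-s)}-1\big).
\]
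The function $\phi_s$ is convex and vanishes at $0$. Its limit $\phi_0(x)=pe^x+qe^{-x}-1$ is negative on $(0,\log y)$. So there is $\kappa>0$ such that $\phi_s(x)\le-\kappa x$ on $[0,\frac34\log y]$ for all small $s$.

Let $X$ be the sum of $r_ix_i$ over the large eigenvalues. Each remaining eigenvalue satisfies $r_i^\beta\le y^{3/4}\zeta$. Hence $B=O(X+\zeta)$. Together with $B=O(s)$, this turns Eq.~\ref{eq:linear} into
\[
0\le-\kappa X+O(s^2X)+O(\zeta).
\]
It follows that $X=O(\zeta)$ and $B=O(\zeta)$. The eigenvalue $r_0\ge1/d$ is large, so $1-r_0\le\log(1/r_0)\le dX/s=O(\zeta/s)$.

Now $\ell(1)=0$ and $\ell'(1)=s\delta$, and $\ell''$ is bounded near $1$. Thus
\[
\ell(r_0)=-s\delta\sum_{i\ge1}r_i+O(\zeta^2/s^2).
\]
Since $\zeta^2/s^2=o(s\,y^{-1/s})$, Eq.~\ref{eq:linear} gives
\begin{equation}\label{eq:onevar}
Z_1(s)-1\le(d-1)\max_{0\le r\le1}\big(\ell(r)-s\delta r\big)+o(s\,y^{-1/s}).
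\end{equation}

Substitute $r=y^{-1/s}e^u$. Then $\ell(r)-s\delta r=s\,y^{-1/s}e^u\chi_s(u)$, where
\[
s\,\chi_s(u)=q(1+s)\,e^{-s(u+\log y)/(1+s)}+p(1-s)\,e^{s(u-\log y)/(1-s)}-1 .
\]
As $s\downarrow0$, $\chi_s$ converges locally uniformly to $\chi_0(u)=\delta(1-u)-\log y$. The function $\chi_s$ is convex. For small $s$ it is negative at $u=1$, and it equals $-\delta$ at the point where $r=1$. So it is negative between these points. For $u\le1$ and $s\le\frac12$, the mean value theorem in $s$ gives $|\chi_s(u)|=O((1+|u|)e^{|u|/2})$. Hence $e^u\chi_s(u)\to0$ as $u\to-\infty$, uniformly in $s$. The maximum of $e^u\chi_s(u)$ therefore converges to
\[
\max_ue^u\chi_0(u)=\delta\,y^{-1/\delta},
\]
which is attained at $u=-(\log y)/\delta$. Inserting this in Eq.~\ref{eq:onevar} proves the lemma.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:super}]
Positivity of $I_\alpha(\mathcal{E}_q)$ and Eq.~\ref{eq:super} follow from Lem.~\ref{lem:single} and Eq.~\ref{eq:lower} with $m=3$.

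Given a small $R>0$, let $t$ be the small solution of $R=t\log(ecg/t)$, and let $s=\log y/\log(cg/t)$. Then $t=cg\,y^{-1/s}$ and $sR=t\log y+st$. By Eqs.~\ref{eq:varE} and \ref{eq:ID},
\[
E(R)\le t\log y+O(t^2).
\]
By Lem.~\ref{lem:single},
\[
E_1(R)\ge sR-\log Z_1(s)=t\log y+\Big(1-\frac1g-o(1)\Big)st .
\]
As $R\downarrow0$, we have $t\sim R/\log(1/R)$ and $s\sim\log y/\log(1/R)$. In particular $t^2=o(st)$, and Eq.~\ref{eq:gap} follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We found the optimal fidelity of the erasure channel above the critical rate, and showed that the single-letter exponent fails at low rates when $q>\frac12$. We did not find the exponent between the capacity and $R_c$. The advantage that we exhibit there is small, since $g<1.04$. It nevertheless shows that no converse can establish the single-letter formula at all rates. Three questions remain.

\begin{enumerate}
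\item (\textbf{Degradable erasure}) Our construction needs $q>\frac12$. Is the R\'enyi coherent information of $\mathcal{E}_q$ additive when $q\le\frac12$?
\item (\textbf{Longer blocks}) What is the supremum of $g_G$ in Eq.~\ref{eq:gain} over all $m$ and $G$? We do not know whether any fixed block length attains the true exponent at low rates.
\item (\textbf{Exact simulation at other rates}) Thm.~\ref{thm:exact} finds the largest value of $K\gamma$ up to a polynomial factor. What is the best exponent of $\gamma$ when the rate is prescribed?
\end{enumerate}

\end{document}
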